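# The Trade-off Between Cluster Size and Conductance in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much conductance a hypergraph clustering algorithm can gain by returning a larger cluster. Let the hypergraph have total volume $\Delta$ and hyperedges of size at most $r$, and let $5k\le K\le \Delta/2$. For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm that returns a cluster of volume at most $K$ whose conductance is within a factor
$$O(\log^{3/2}\Delta)\cdot r^{\varepsilon}\cdot k^{1/(1+\log_r K)}$$
of the best conductance at volume at most $k$. With no bound on the hyperedge size, a size multiplier $K/k=\Delta^{\mu}$ gives the factor $O(\Delta^{(1-\mu)^2/4+\varepsilon})$, where earlier methods give about $\Delta^{(1-\mu)/2}$. Under the Hypergraph Dense vs Random conjecture, the second exponent is optimal for every $\mu\in[0,1)$, and the first is optimal when $k$ and $K$ are fixed powers of $r$ with $k^2\le rK$. We extend the trade-off to subexponential running times. In the same range of $k$ and $K$, we match this extension by an unconditional lower bound against low-degree polynomials. The algorithm is global. It alternates a flow-guided averaging diffusion with restrictions to a few hyperedges.

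## 1 INTRODUCTION

Many applications of clustering ask for a cohesive set that is far smaller than the dataset. Cohesion is usually measured by conductance, and the user sets a limit on the size of the answer. In 2-graphs this limit is fairly well understood. A constant-factor slack in size suffices for a logarithmic approximation [4], and a small polynomial slack suffices for a Cheeger-type guarantee [16, 18].

Much less is known for hypergraphs. Kamal and Bagchi [12] proved a Lovász-Simonovits theorem for the averaging diffusion on hypergraphs and derived a fast clustering algorithm, A-HyperCut. Their experiments show that it often matches the conductance of the slower method of Takai et al. [20] if its output may be larger, and they measure the size multiplier this takes. Their bounds do not compare the output with the best cluster of a given size. We ask the corresponding worst-case question. *If an algorithm may return a cluster of volume $K$, how close can it come to the best conductance at volume $k$?*

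To our knowledge, the best previous ratio is $\min\{r,k,\Delta/K\}$, up to polylogarithmic factors (see Section 2). Improving it raises two difficulties.

First, a hyperedge is paid for once, however many vertices of the cluster it contains. A good cluster may therefore consist of many pieces, each of high conductance, that share their boundary. At the same time, these pieces may have arbitrary internal structure. We separate the two effects by a decomposition into cells such that every good cluster is close to a union of cells and meets few of the hyperedges between cells.

Second, a diffusion can grow by a factor of $r$ in one step, so a budget of $K$ allows only about $\log_r K$ steps. This number may be fractional, or even less than one. Following the log-density method [5, 6], we let the diffusion overshoot and then cut it back to the mass that passes through a few chosen hyperedges. Maximum flows ensure that each step either makes progress or exposes a cluster.

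Our contributions are as follows.

- For hyperedges of size at most $r$, we obtain the ratio $k^{1/(1+\log_r K)}$ in polynomial time, up to $r^\varepsilon$ and a polylogarithmic factor (Theorem 5.2). When $r=k$, this is about $k^{1/2}$ for $K=5k$ and $k^{1/3}$ for $K=k^2$. If $\Delta\ge rK$, the previous bound is $k$ in both cases.
- For arbitrary hypergraphs, size multiplier $\Delta^\mu$ and running time $\Delta^{O(\Delta^\nu/\varepsilon)}$, we obtain the ratio $\Delta^{(1-\mu-\nu)^2/(4(1-\nu))+\varepsilon}$, up to a polylogarithmic factor (Theorem 5.3).
- Under the conjecture of [6], the polynomial-time exponents are optimal: the first for fixed powers of $r$ with $k^2\le rK$, and the second for all $\mu\in[0,1)$ (Theorem 6.3).
- For fixed powers of $r$ with $k^2\le rK$, the dependence on running time is matched by an unconditional lower bound for low-degree polynomials (Theorem 6.4).

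## 2 RELATED WORK

*Local clustering.* Diffusions followed by sweep cuts are the standard way to find small clusters in 2-graphs [2]. Kwok and Lau [16] and Oveis Gharan and Trevisan [18] showed that a set of volume $k$ and conductance $\phi$ leads to a set of volume $O(k^{1+\varepsilon})$ and conductance $O(\sqrt{\phi/\varepsilon})$. Diffusions and spectral methods for hypergraphs appear in [12, 13, 20]. The flow methods of [8, 21] have guarantees that depend on a seed set overlapping the target well. We assume no seed set.

*Small sets in hypergraphs.* Three bounds were available, up to polylogarithmic factors.

- Replacing each hyperedge by a star and applying [4] gives ratio $r$, as noted in [17].
- A single vertex gives ratio $k$ whenever the optimum is nonzero.
- The algorithm of Louis and Makarychev [17], with vertices duplicated according to their degrees, gives ratio $\Delta/K$.

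For $K/k=\Delta^\mu$, the best of these can be as large as $\Delta^{(1-\mu)/2}$. Räcke, Schwartz and Stotz [19] give an $\tilde O(\sqrt{|V|})$-approximation for hypergraph bisection. Sets of constant relative size are studied in [9], and small cut sizes in [1].

*The log-density method.* Bhaskara et al. [5] introduced the alternation of growing and restricting steps for Densest $k$-Subgraph. They also traded time for approximation by guessing sets in place of single vertices. The closest work to ours is that of Chlamtáč, Dinitz and Makarychev [6]. They obtain exponent $1/4$ for Minimum $k$-Union, which corresponds to paying for every hyperedge that the cluster touches. For general small-set vertex expansion they obtain a bicriteria $\tilde O(\sqrt{|V|})$ bound. From their paper we take the hardness conjecture and the idea of paying in advance for very large hyperedges. Our Lemma 4.3 plays the role of their Claim 3.2.

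*Other techniques.* Lemma 4.1 is an expander decomposition [14] with additional control of the edges between parts, in the spirit of [10]. The last step of Theorem 5.3 is flow-based cut improvement [3, 21]. Theorem 6.4 uses the conditioning idea of Dhawan, Mao and Wein [7], who treated planted subhypergraphs at subpolynomial degree.

## 3 PRELIMINARIES

### 3.1 Definitions

A hypergraph $H=(V,E)$ has a multiset $E$ of nonempty subsets of $V$. Its *rank* is the size of its largest hyperedge. The degree $d(v)$ counts the hyperedges containing $v$. We write $\operatorname{vol}(S)=\sum_{v\in S}d(v)$ and $\Delta=\operatorname{vol}(V)$. The input has no isolated vertices, but it need not be connected.

The boundary $\partial(S)$ consists of the hyperedges that meet both $S$ and $V\setminus S$. All clusters we return have volume at most $\Delta/2$, so their conductance is
$$\phi(S)=|\partial(S)|/\operatorname{vol}(S)\le1.$$
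For $k$ at least the minimum degree, put
$$\phi_H(k)=\min\{\phi(S):0<\operatorname{vol}(S)\le k\}.$$
An algorithm has *ratio $\rho$ at $(k,K)$* if it returns a nonempty set $S$ with $\operatorname{vol}(S)\le K$ and $\phi(S)\le\rho\,\phi_H(k)$.

Our subproblems are *weighted hypergraphs* $(H,w)$, where positive integer vertex weights $w$ replace the degrees. Isolated vertices are allowed there. We let $N\ge2$ be an upper bound on $\Delta+w(V)$.

We use polynomial-time submodular minimization [11] and the following result.

**Theorem 3.1** (Louis and Makarychev [17, Theorem 1.3 with $\delta=1/2$]). *There are an integer $\lambda=O(\sqrt{\log N})$ and a randomized polynomial-time algorithm that minimizes*
$$|\partial(A)|/\min\{w(A),w(V\setminus A)\}$$
*over $\emptyset\ne A\subsetneq V$, to within a factor $\lambda$.*

The cited statement is for unit weights. To obtain weights, replace $v$ by $w(v)$ copies in every hyperedge, and add $\lambda N^2+1$ parallel hyperedges on these copies. A $\lambda$-approximate solution never separates two copies.

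This is our only randomized ingredient. Repetition makes its failure probability exponentially small, and we assume below that every call succeeds.

### 3.2 Diffusions on hypergraphs

In degree-normalized form, the averaging diffusion of [12] maps $f:V\to\mathbb R_{\ge0}$ to
$$f'(v)=\frac1{d(v)}\sum_{e\ni v}\frac1{|e|}\sum_{u\in e}f(u).$$
Each vertex splits its mass equally among its hyperedges, and each hyperedge shares what it receives among its vertices.

We change this in three ways. Vertices are grouped into cells. A maximum flow decides how a cell splits its mass. Finally, a hyperedge gives a full copy of its load to every cell it meets, and values are truncated at 1.

**Table 1. Notation for Sections 4 and 5.**

| Symbol | Meaning |
|---|---|
| $r\ge2$ | Upper bound on the rank |
| $k,\ c$ | Weight of the target, and an integer bound on its boundary |
| $M\ge1$ | Size multiplier |
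| $\rho\ge1$ | Integer approximation parameter |
| $L,\ \ell$ | $L=\lceil\log_2N\rceil+1$ and $\ell=2+8\lambda L=O(\log^{3/2}N)$ |
| $\psi$ | Target ratio $16\ell\rho c/k$ |
| $\pi(C)$ | Supply $\psi\,w(C)$ of a cell $C$ |
| $Q$ | Supply threshold $2Mk\psi=32\ell\rho Mc$ |

A nonempty set $S$ is *acceptable* if $w(S)\le4Mk$ and $|\partial(S)|\le\psi\,w(S)$.

## 4 GROWTH OF A FLOW-GUIDED DIFFUSION

Throughout this section, $(H,w)$ has rank at most $r$, and $c\ge1$.

### 4.1 Cells, hubs and routing

Given a partition of $V$ into *cells*, a hyperedge is a *hub* if it meets at least two cells. Otherwise it is *inner*.

**Lemma 4.1.** *For rational $\sigma\ge1/N$, one can compute in polynomial time a partition with the following properties.*

*(a) For every cell $C$ and every $A\subseteq C$, the boundary $\partial(A)$ contains at least $\frac{\sigma}{2\lambda}\min\{w(A),w(C\setminus A)\}$ inner hyperedges.*

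*(b) Every $S\subseteq V$ meets at most $2|\partial(S)|+\sigma L\,w(S)$ hubs.*

The proof is in Section 7. We fix this partition for $\sigma=8\lambda c/k$.

A cell is *light* if its weight is at most $2k$, so its supply is at most $Q$. A *batch* is a family of light cells of total weight at most $4Mk$, that is, of total supply at most $2Q$.

To *route a batch*, compute a maximum flow in the following network. Each vertex $v$ of the batch receives an arc of capacity $\psi w(v)$ from the source. Each hyperedge $e$ meeting the batch has an arc $e^-\to e^+$ of capacity 1. The remaining arcs have infinite capacity:

- $v\to e^-$ for every vertex $v\in e$ of the batch;
- $e^+\to v$ for every $v\in e$, if $e$ is inner;
- $e^+\to\text{sink}$, if $e$ is a hub.

Suppose the flow does not saturate the source arcs. Let $A$ be the set of batch vertices on the source side of a minimum cut. That cut contains the unit arc of every hyperedge in $\partial(A)$ and the source arc of every batch vertex outside $A$. Hence $|\partial(A)|<\psi w(A)$, and $A$ is acceptable.

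Otherwise, let $x(C,e)$ be the flow from the vertices of the cell $C$ into the hub $e$. Inner hyperedges keep flow within a cell, so
$$\sum_e x(C,e)=\pi(C),\qquad \sum_C x(C,e)\le1. \tag{1}$$

A *state* is a function $f$ from the light cells to $[0,1]$. Its *mass* is $\|f\|=\sum_C\pi(C)f(C)$.

**Lemma 4.2.** *Given a state $f$, one can find in polynomial time either an acceptable set or numbers $x_f(C,e)$ with the following properties.*

*(a) The vector $x_f(C,\cdot)$ is $f(C)$ times a convex combination of vectors $x(C,\cdot)$ from saturating flows of batches containing $C$. It is zero if $f(C)=0$.*

*(b) Each load $y_f(e)=\sum_Cx_f(C,e)$ is at most $\|f\|/Q+2$. If $\|f\|\le Q$, each load is at most 1.*

*Proof.* Sort the light cells by nonincreasing weight. Starting at 0, give them consecutive half-open intervals of lengths $f(C)$. Let $g$ equal $\pi(C)$ on the interval of $C$, and 0 after the last interval. Then $g$ is nonincreasing and $\int g=\|f\|$.

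For $t\in[0,1)$, let $U_t$ be the family of cells whose intervals meet $t+\mathbb Z$. A cell $C$ belongs to $U_t$ for a set of $t$ of measure $f(C)$. The supply of $U_t$ is
$$\sum_{i\ge0}g(t+i)\le g(t)+\int g\le Q+\|f\|.$$

Split $U_t$ greedily into batches. Every batch except the last has supply greater than $Q$. So there are at most $\|f\|/Q+2$ batches, and at most one if $\|f\|\le Q$. There are at most $|V|+1$ distinct families $U_t$, and we route all their batches. If no acceptable set appears, add the flows for each $t$ and average over $t$. Both claims follow from (1). □

By (1), the loads sum to $\|f\|$.

### 4.2 A growth theorem

For a function $y$ from the hubs to $[0,1]$, define the state
$$\operatorname{Spread}(y)(C)=\min\Big\{1,\ \frac1{\pi(C)}\sum_{e\text{ meets }C}y(e)\Big\}.$$
Our two steps are
$$\operatorname{Average}(f)=\operatorname{Spread}(y_f),\qquad 
\operatorname{Restrict}_Y(f)(C)=\frac1{\pi(C)}\sum_{e\in Y}x_f(C,e).$$
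Here $Y$ is a set of hubs, and Average is used only when $\|f\|\le Q$.

To analyze these steps, we extract a well-behaved part of the target. Let $\deg_Y(C)$ be the number of hubs in $Y$ that meet $C$.

**Lemma 4.3.** *Suppose $w(S^*)=k$ and $|\partial(S^*)|\le c$. There are a nonempty family $\mathcal G$ of light cells, of total supply at most $Q$, and a set $T$ of at most $\ell c$ hubs with the following properties.*

*(a) Every saturating flow of a batch containing $C\in\mathcal G$ satisfies $\sum_{e\in T}x(C,e)\ge\pi(C)/2$.*

*(b) Every $Y\subseteq T$ satisfies $\sum_{C\in\mathcal G}\min\{\pi(C),\deg_Y(C)\}\ge2\rho|Y|$.*

The proof is in Section 7. The algorithm knows neither $\mathcal G$ nor $T$. We call $\|f\|_{\mathcal G}=\sum_{C\in\mathcal G}\pi(C)f(C)$ the *good mass* of $f$.

**Theorem 4.4.** *In the setting of Lemma 4.3, every function $y$ from the hubs to $[0,1]$ satisfies*
$$\|\operatorname{Spread}(y)\|\le r\sum_e y(e),\qquad 
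\|\operatorname{Spread}(y)\|_{\mathcal G}\ge2\rho\sum_{e\in T}y(e). \tag{2}$$
*Moreover, let $\|f\|\le u$, and suppose that Lemma 4.2 finds no acceptable set for $f$.*

*(i) If $u\le Q$, then $\operatorname{Average}(f)$ has mass at most $ru$ and good mass at least $\rho\|f\|_{\mathcal G}$.*

*(ii) If $u>Q$ and $1\le b\le|T|$ is an integer, there is a $b$-element set $Y\subseteq T$ such that $\operatorname{Restrict}_Y(f)$ has mass at most $3bu/Q$ and good mass at least $b\|f\|_{\mathcal G}/(2|T|)$.*

*Proof.* A hub meets at most $r$ cells, which gives the first inequality of (2). For the second, put $Y_t=\{e\in T:y(e)>t\}$. Concavity and Lemma 4.3(b) give
$$\|\operatorname{Spread}(y)\|_{\mathcal G}
\ge\int_0^1\sum_{C\in\mathcal G}\min\{\pi(C),\deg_{Y_t}(C)\}\,dt
\ge2\rho\int_0^1|Y_t|\,dt=2\rho\sum_{e\in T}y(e).$$

By Lemmas 4.2(a) and 4.3(a), the flow $x_f$ sends at least $\|f\|_{\mathcal G}/2$ from $\mathcal G$ to $T$. If $u\le Q$, all loads are at most 1, so (i) follows from (2).

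For (ii), take the $b$ hubs of $T$ that receive the most from $\mathcal G$. This gives the bound on the good mass. The total mass is the sum of their loads, which is at most $b(u/Q+2)\le3bu/Q$. □

## 5 CLUSTERING WITH A SIZE RESTRICTION

### 5.1 The algorithm

Algorithm 1 averages while its upper bound $u$ on the mass is at most $Q$, and restricts otherwise. The integer $B\ge1$ limits the number of hubs in a restriction and so controls the running time.

---

**Algorithm 1** SizeCut

**Require:** $(H,w)$, parameters $r,k,c,M,\rho,B$, and $\varepsilon\in(0,1]$.
**Ensure:** An acceptable set, or "fail". The algorithm stops as soon as any step finds an acceptable set.

1. If $c\le B$, try every set $F$ of at most $c$ hyperedges. Use dynamic programming to look for a union of components of $H-F$ of weight $k$. Return it, or return "fail" if there is none.
2. Compute the cells of Lemma 4.1. Route each light cell as a batch by itself.
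3. Put $h=\lfloor2/\varepsilon\rfloor+1$. For every $1\le b\le B$ and every sequence $Y_0,\dots,Y_h$ of $b$-element sets of hubs:
   - Set $f\leftarrow\operatorname{Spread}(\mathbf 1_{Y_0})$ and $u\leftarrow rb$.
   - For $i=1,\dots,h$:
     - While $u\le Q$, set $f\leftarrow\operatorname{Average}(f)$ and $u\leftarrow ru$.
     - Set $f\leftarrow\operatorname{Restrict}_{Y_i}(f)$ and $u\leftarrow3bu/Q$.
4. Return "fail".

---

**Theorem 5.1.** *Suppose $(H,w)$ has rank at most $r$ and contains a set $S^*$ with $w(S^*)=k$ and $|\partial(S^*)|\le c$. Put $q=2\ell c/B$. Algorithm 1 returns an acceptable set if $c\le B$, or if*
$$\rho\ge r^{a},\qquad\text{where } a=\varepsilon+\frac{\ln q}{\ln(q\rho M)}. \tag{3}$$

*Proof.* If $c\le B$, Step 1 succeeds for $F=\partial(S^*)$. Any set it returns has weight $k$ and boundary of size at most $c$, so it is acceptable.

Now let $c>B$, so that $q\ge2$, and suppose no acceptable set is found. Take $\mathcal G$ and $T$ from Lemma 4.3. The flows of Step 2 are saturating, so $T\neq\emptyset$ by Lemma 4.3(a). Put $b=\min\{B,|T|\}$ and $R=Q/(3b)$. Then
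$$\frac{2|T|}{b}\le q,\qquad R\ge\frac{16}3q\rho M\ge\max\{3,\ q\rho M\}.$$

Follow the branch in which $Y_0\subseteq T$ and each later $Y_i$ is chosen by Theorem 4.4(ii). On this branch, $\|f\|\le u$ and $u\ge b$ at all times. Consider the potential
$$\Phi=\frac{\|f\|_{\mathcal G}/b}{(u/b)^{a}}.$$
By (2) and (3), initially $\Phi\ge2\rho/r^a\ge1$. An averaging step multiplies $\Phi$ by at least $\rho/r^a\ge1$. A restriction multiplies it by at least $R^a/q\ge R^\varepsilon$, because $R^{a-\varepsilon}\ge(q\rho M)^{a-\varepsilon}=q$.

At the end, therefore, $\Phi\ge R^{\varepsilon h}>R^2\ge3R$. But the supply of $\mathcal G$ is at most $Q$, so $\Phi\le Q/b=3R$. This is a contradiction. □

### 5.2 Conductance bounds

In both theorems below, $5k\le K\le\Delta/2$, the parameter $B$ is an integer with $1\le B\le k$, and $\varepsilon\in(0,1]$.

**Theorem 5.2.** *For hypergraphs of rank at most $r$, where $2\le r\le\Delta$, there is a randomized algorithm with running time $\Delta^{O(B/\varepsilon)}$ whose ratio at $(k,K)$ is, with high probability,*
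$$O(\log^{3/2}\Delta)\cdot r^{\theta+\varepsilon},\qquad\text{where }\theta=\frac{\ln(k/B)}{\ln(rK/B)}.$$
*For $B=1$ we have $r^\theta=k^{1/(1+\log_rK)}$.*

*Proof.* Use the degrees as weights, and let $N=2\Delta$. Let $S^*$ attain $\phi_H(k)$. We may assume that $k^*=\operatorname{vol}(S^*)$ and $c=|\partial(S^*)|$ are known, since we can try all values and keep the best output. Put
$$M=\frac K{4k^*},\qquad \rho=\lceil4r^{\theta+\varepsilon}\rceil,\qquad \psi=\frac{16\ell\rho c}{k^*}=16\ell\rho\,\phi_H(k).$$

If $\psi\ge1$, return a vertex of minimum degree. Otherwise run Algorithm 1 with target weight $k^*$. An acceptable set has volume at most $K$ and conductance at most $\psi$. It remains to check (3) when $c>B$.

Since $\psi<1$, we have $1<q\le q_1:=4k^*/(\rho B)$. The quantity $\ln q/\ln(q\rho M)$ increases with $q$, and $q_1\rho M=K/B$. Thus
$$\frac{\ln q}{\ln(q\rho M)}\le\frac{\ln(k/B)-\theta\ln r}{\ln(K/B)}=\theta.$$
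Hence $a\le\theta+\varepsilon$, and (3) holds. □

**Theorem 5.3.** *Write $K/k=\Delta^\mu$ and $B=\Delta^\nu$. For hypergraphs of arbitrary rank, there is a randomized algorithm with running time $\Delta^{O(B/\varepsilon)}$ whose ratio at $(k,K)$ is, with high probability,*
$$O(\log^{3/2}\Delta)\cdot\Delta^{\frac{(1-\mu-\nu)^2}{4(1-\nu)}+\varepsilon}.$$

The proof is in Section 7. Taking $B=1$ gives the exponent $(1-\mu)^2/4+\varepsilon$ in polynomial time.

### 5.3 Running time

In our applications, all numerical parameters other than $\varepsilon$ have $O(\log N)$ bits. Step 1 takes time $N^{O(B)}$. Step 3 has $N^{O(B/\varepsilon)}$ branches. Each branch makes $O(\varepsilon^{-1}\log N)$ calls to Lemma 4.2, because every averaging step at least doubles $u$.

Batch flows can be chosen in multiples of $1/k$. Each step therefore adds only polynomially many bits to a common denominator of the state. The total running time is $N^{O(B/\varepsilon)}$.

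## 6 LOWER BOUNDS

### 6.1 The instances

Let $G$ be a family of $d$-element subsets, called *blocks*, of a set of $P$ *points*. Its dual $H(G)$ has one vertex for each block. For each point that lies in some block, it has a hyperedge consisting of the blocks through that point. Every vertex of $H(G)$ has degree $d$, so limits on volume and on cardinality are equivalent here.

Fix $t,\eta>0$, and put $r=P^{1/(t+\eta)}$. Under the *null distribution* $\mathbb P_0$, each $d$-set is a block independently with probability $p=r/P^{d-1}$. Asymptotic statements refer to $P\to\infty$.

**Lemma 6.1.** *Fix $0<\eta'<\eta$, and let $d$ be a sufficiently large constant. With high probability under $\mathbb P_0$, every point lies in $(1+o(1))\,r/(d-1)!$ blocks, and*
$$\phi_{H(G)}(r^{t+\eta'})\ge1/d.$$

*Proof.* The first claim follows from the Chernoff bound. Write $r^{t+\eta'}=P^{1-\zeta}$, where $\zeta>0$. For $j\le P^{1-\zeta}$, the probability that some $2j$ points contain $j$ blocks is at most
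$$P^{2j}\big((2j)^dp\big)^j\le\big(2^d\,r\,P^{3-\zeta d}\big)^j.$$
For large $d$, the sum over $j\ge1$ is $o(1)$.

So any $j$ blocks in this range cover more than $2j$ points. Every point lies in at least $d$ blocks, and the chosen blocks have $dj$ incidences. Hence at most $j$ points have all their blocks among those chosen. The boundary has size at least $j$, and the volume is $dj$. □

### 6.2 Polynomial time

**Conjecture 6.2** (Hypergraph Dense vs Random [6, Conjecture 1.5]). *Fix $d$ and $0<\alpha'<\alpha<d-1$, and let $\tau^{1+\alpha'}\le P^{(1+\alpha)/2}$. No randomized polynomial-time algorithm distinguishes the following cases with high probability.*

- *Each $d$-set is a block independently with probability $P^{\alpha-(d-1)}$.*
- *The blocks are adversarial, and the densest subfamily on $\tau$ points has average degree $\tau^{\alpha'}$.*

**Theorem 6.3.** *Assume Conjecture 6.2, and fix $\varepsilon>0$.*

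*(a) Fix $0<s\le t$ with $2s\le1+t$. No randomized polynomial-time algorithm has ratio $r^{s/(1+t)-\varepsilon}$ at $(r^s,5r^t)$ on hypergraphs of rank at most $r$.*

*(b) Fix $\mu\in[0,1)$. No randomized polynomial-time algorithm has ratio $\Delta^{(1-\mu)^2/4-\varepsilon}$ at $(k,5\Delta^\mu k)$ for all admissible $k$.*

*Proof.* We adapt the reduction of [6] to allow a size multiplier. We may assume that $\varepsilon$ is small.

For (a), put $\theta=s/(1+t)$ and $\alpha=1/(t+\eta)$. Since $s\alpha/(1+\alpha)=s/(1+t+\eta)$, we can choose $\eta<\varepsilon/4$ and $\alpha'<\alpha$ such that
$$s\alpha'/(1+\alpha')>\theta-\varepsilon/2.$$
Let $\tau=\lfloor r^{s/(1+\alpha')}\rfloor$, and take $d$ large. The conjecture applies because $2s\le1+t$.

Given $G$, answer "dense" if some point has degree outside $[r/(2(d-1)!),\,r]$. Otherwise run the supposed algorithm on $H(G)$. Answer "dense" exactly when it returns a set of the permitted volume and of conductance less than $1/d$.

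By Lemma 6.1, this test is correct with high probability in the random case. In the dense case, the blocks on the $\tau$ points have volume $\tau^{1+\alpha'}\le r^s$ and boundary of size at most $\tau$. Their conductance is $O(r^{-\theta+\varepsilon/2})$, so the algorithm returns conductance $o(1)$. This contradicts the conjecture.

For (b), use the same test with $s=1$, $t=(1+\mu)/(1-\mu)$ and $k=r$. Then $\theta=(1-\mu)/2$ and $\Delta\le r^{1+t+\eta}$. The permitted volume is at most $5r^{t+\mu\eta}$, which Lemma 6.1 covers with $\mu\eta<\eta'<\eta$. The supposed ratio is $\Delta^{\theta^2-\varepsilon}\le r^{\theta+\eta-\varepsilon}$. The output in the dense case again has conductance $o(1)$. □

### 6.3 Low-degree polynomials

Polynomials of degree $B$ are a common proxy for tests whose running time is roughly exponential in $B$ [15]. The next theorem is unconditional, but it concerns only such polynomials.

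**Theorem 6.4.** *Fix $0<\beta<s\le t$ with $2s\le1+t$, and put $\theta=(s-\beta)/(1+t-\beta)$. Fix $0<\eta<\varepsilon<\theta$, and let $d$ be a sufficiently large constant. There is a distribution $\mathbb P_1$ on families of blocks with the following properties.*

*(a) With high probability, $H(G)$ has rank at most $r$ and $\phi_{H(G)}(r^s)\le5r^{-\theta+\varepsilon}$.*

*(b) Uniformly over all real polynomials $F$ of degree at most $r^\beta$ in the block indicators,*
$$|\mathbb E_1F-\mathbb E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}.$$

The proof is in Section 7. By Lemma 6.1, all sets of volume at most $5r^t$ have conductance at least $1/d$ under $\mathbb P_0$. The exponent $\theta$ of the resulting gap is that of Theorem 5.2 for $k=r^s$, $K=\Theta(r^t)$ and $B=r^\beta$.

*Remark.* Let $0<\nu\le\mu$ and $\mu+\nu<1$. Choose $1+t=2/(1-\mu-\nu)$, $\beta=\nu(1+t)$ and $s=1+\beta$. These values satisfy the hypotheses, and
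$$\frac{\theta}{1+t}=\frac{(1-\mu-\nu)^2}{4(1-\nu)}.$$
Since $\Delta=\Theta(r^{1+t+\eta})$, the gap also matches Theorem 5.3 in this range.

## 7 PROOFS

**Proof of Lemma 4.1.** Start with the partition into single vertices, and consider
$$\Psi=(\text{number of hubs})+\sigma\sum_Cw(C)\log_2w(C).$$
We apply the following two moves for as long as possible.

*Splitting.* For each cell $C$ with at least two vertices, apply Theorem 3.1 to $C$ and its inner hyperedges. Let $A$ be the lighter side of the returned cut. If it cuts at most $\sigma w(A)/2$ inner hyperedges, replace $C$ by $A$ and $C\setminus A$. The sum in $\Psi$ falls by at least $w(A)$. Hence $\Psi$ falls by at least $\sigma w(A)/2\ge\sigma/2$.

*Carving.* Let $\operatorname{hubs}(S)$ count the hubs contained in $S$. This function is supermodular, so we can minimize
$$|\partial(S)|+\sigma L\,w(S)-\operatorname{hubs}(S)$$
in polynomial time. If the minimum is negative, remove a minimizer $S$ from the existing cells and make it a new cell. The hubs contained in $S$ become inner, and every new hub lies in $\partial(S)$. The sum in $\Psi$ grows by at most $w(S)\log_2N\le(L-1)w(S)$. Hence $\Psi$ falls by at least $\sigma w(S)\ge\sigma$.

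Initially $\Psi\le N+\sigma NL$, and $\Psi$ is never negative. There are thus at most $2N^2+2NL$ moves.

When no split applies, (a) follows from the guarantee of Theorem 3.1. When no carving applies, every $S$ contains at most $|\partial(S)|+\sigma Lw(S)$ hubs. Any other hub meeting $S$ lies in $\partial(S)$, which gives (b). □

**Proof of Lemma 4.3.** Let $T_0$ be the set of hubs meeting $S^*$. By Lemma 4.1(b),
$$|T_0|\le2c+\sigma Lk=\ell c.$$
Let $c_C$ count the inner hyperedges of $C$ that lie in $\partial(S^*)$. Put $m_C=\min\{w(C\cap S^*),w(C\setminus S^*)\}$. Then $\sum_Cc_C\le c$, and Lemma 4.1(a) gives
$$\sum_Cm_C\le\frac{2\lambda c}{\sigma}=\frac k4. \tag{4}$$

For $T\subseteq T_0$ and a family $\mathcal G$ of cells, define
$$\operatorname{loss}_T(C)=\psi\,w(C\setminus S^*)+c_C+\deg_{T_0\setminus T}(C),$$
$$\Theta(\mathcal G,T)=\sum_{C\in\mathcal G}\Big(\frac{\pi(C)}2-\operatorname{loss}_T(C)\Big)-2\rho|T|.$$
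Choose $(\mathcal G,T)$ to maximize $\Theta$.

Let $\mathcal G_0$ consist of the cells with at least half of their weight in $S^*$. Its total weight is at least $k-\sum_{C\notin\mathcal G_0}m_C$. By (4),
$$\Theta(\mathcal G_0,T_0)\ge\frac{\psi k}2-\psi\sum_Cm_C-c-2\rho\ell c\ge4\rho\ell c-c-2\rho\ell c>0.$$
Hence $\mathcal G$ is nonempty.

Deleting a cell from $\mathcal G$ cannot increase $\Theta$, so
$$\operatorname{loss}_T(C)\le\pi(C)/2\qquad\text{for all }C\in\mathcal G. \tag{5}$$
In particular $w(C)\le2w(C\cap S^*)$ for these cells. Their total weight is at most $2k$. They are therefore light, and their total supply is at most $Q$.

For (a), the source sends $\psi w(C\cap S^*)$ units into $C\cap S^*$. At most $c_C$ units leave this set through inner hyperedges. The rest enters hubs directly from vertices of $S^*$, and these hubs belong to $T_0$. Each hub of $T_0\setminus T$ takes at most one unit. So the flow from $C$ into $T$ is at least
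$$\psi w(C\cap S^*)-c_C-\deg_{T_0\setminus T}(C)=\pi(C)-\operatorname{loss}_T(C).$$
Now apply (5).

For (b), delete $Y$ from $T$, and delete from $\mathcal G$ every cell with $\deg_Y(C)>\pi(C)/2$. The term of a remaining cell falls by $\deg_Y(C)$. A deleted cell had a term of at most $\pi(C)/2$. The last term of $\Theta$ rises by $2\rho|Y|$. By maximality,
$$2\rho|Y|\le\sum_{C\in\mathcal G}\min\{\pi(C)/2,\ \deg_Y(C)\}.\qquad\square$$

**Proof of Theorem 5.3.** The weights are the original degrees throughout, and $N=2\Delta$. As before, we try all values of $k^*=\operatorname{vol}(S^*)$ and $c=|\partial(S^*)|$ for an optimal set $S^*$. If $c\le B$, Step 1 of Algorithm 1 solves the problem. So assume $c>B$, and put
$$\gamma=\frac{(1-\mu-\nu)^2}{4(1-\nu)},\qquad \rho=\lceil5\Delta^{\gamma+\varepsilon}\rceil,\qquad M=\frac K{5k},$$
$$\psi=\frac{16\ell\rho c}{k^*},\qquad r=\max\Big\{2,\ \frac{\Delta}{\psi Mk^*}\Big\}.$$
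Let $H'$ be obtained by deleting all hyperedges of size greater than $r$. At most $\Delta/r\le\psi Mk^*$ hyperedges are deleted.

*Condition (3) holds.* If $r=2$, then $r^a\le4\le\rho$. Otherwise
$$r=\frac{\Delta}{8q\rho MB}\le\frac{\Delta^{1-\nu}}{q\rho M}.$$
Write $q=\Delta^x$ and $q\rho M=\Delta^{z}$. Then $z\ge x+\gamma+\mu$, and
$$(a-\varepsilon)\log_\Delta r\le\frac xz(1-\nu-z)\le x\Big(\frac{1-\nu}{x+\gamma+\mu}-1\Big).$$
With $y=x+\gamma$, the last expression is at most $\gamma$ exactly when
$$y(1-\mu-\nu-y)\le\gamma(1-\nu).$$
This holds because the left side is at most $(1-\mu-\nu)^2/4$. Since also $r\le\Delta$, we get $r^a\le\Delta^{\gamma+\varepsilon}\le\rho$.

*Collecting clusters.* Start with $U=\emptyset$. While $w(U)<Mk^*$, form the hypergraph on $V\setminus U$ whose hyperedges are the nonempty sets $e\setminus U$ for $e$ in $H'$. Run Algorithm 1 on it for every integer target weight in $[k^*/4,k^*]$, keeping $r,c,M,\rho,B$ fixed. If some call returns a set $A$, add one such set to $U$. If all calls fail, stop.

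A returned set has weight at most $4Mk^*$. In the current hypergraph, its boundary has size at most $4\psi w(A)$. A hyperedge of $H'$ cut by $U\cup A$ is either cut by $U$ or contributes to that boundary. By induction,
$$|\partial_{H'}(U)|\le4\psi\,w(U).$$

Suppose the loop reaches $w(U)\ge Mk^*$. Then $w(U)\le5Mk^*\le K$. Restoring the deleted hyperedges gives $|\partial_H(U)|\le5\psi w(U)$, and we return $U$.

*The remaining case.* Suppose all calls fail while $w(U)<Mk^*$. The set $S^*\setminus U$ has boundary of size at most $c$ in the current hypergraph. Condition (3) does not involve the target weight, so Theorem 5.1 implies $w(S^*\setminus U)<k^*/4$.

Now minimize the submodular function
$$|\partial_H(A)|-\psi\big(w(A\cap U)-w(A\setminus U)\big).$$
Its value at $S^*$ is at most $c-\psi k^*/2<0$. A minimizer $A$ therefore satisfies $w(A\setminus U)<w(A\cap U)$ and $|\partial_H(A)|<\psi w(A)$. It is nonempty and has volume at most $2w(U)\le K$, and we return it.

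In both cases the conductance is at most $5\psi=80\ell\rho\,\phi_H(k)$. There are polynomially many calls to Algorithm 1. □

**Proof of Theorem 6.4.** Choose $\tau=\lceil r^{s-\theta+\varepsilon}\rceil$ points uniformly at random. Let $\Pi$ contain each $d$-subset of these points independently with probability
$$p'=\frac{r^s}{2d\binom\tau d}.$$
Since $\theta<s$, we have $p'\le1$ for large $d$. We will condition $\Pi$ on an event of probability $1-o(1)$. Then $\mathbb P_1$ is the law of the union of $\Pi$ with an independent sample from $\mathbb P_0$.

With high probability, $\Pi$ has volume between $r^s/4$ and $r^s$ in the dual, and each point lies in $O(r^{\theta-\varepsilon})=o(r)$ of its blocks. Its boundary has size at most $\tau$. This proves (a), with or without the conditioning.

*Counting small families.* A family has *type* $(v,e)$ if it consists of $e$ blocks covering exactly $v$ points. We consider only $1\le e\le r^\beta$, and necessarily $v\le de$. With $D=3^{d+1}$, the number of possible families of this type is at most
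$$\frac{P^v}{v!}\cdot\frac{v^{de}}{e!}\le D^e\Big(\frac Pv\Big)^v\Big(\frac{v^d}e\Big)^e. \tag{6}$$
Before conditioning, each is contained in $\Pi$ with probability at most $(\tau/P)^v(p')^e$. Define
$$A=\Big(\frac{\tau^dp'}e\Big)^e\Big(\frac v\tau\Big)^{de-v},\qquad 
Z=\Big(\frac{P^dp}e\Big)^e\Big(\frac vP\Big)^{de-v}.$$
The expected number of subfamilies of $\Pi$ of type $(v,e)$ is then at most $D^eA$.

Put $\delta=\theta\eta/3$, and call a type *rare* if $A<r^{-\delta e}$. The probability that $\Pi$ contains a family of rare type is at most
$$\sum_{e\ge1}de\,D^er^{-\delta e}=o(1).$$
We condition on there being no such family.

*The other types.* Write $e=r^z$, and put $\xi=(s-z)/(1+t-z)$. As $0\le z\le\beta$ and $2s\le1+t$, we have $\theta\le\xi\le1/2$.

We have $\tau^dp'=O(r^s)$ and $P^dp=r^{1+t+\eta}$. For large $P$ it follows that
$$\Big(\frac{P^dp}e\Big)^{\xi}=r^{s-z+\xi\eta}\ge r^{2\delta}\,\frac{\tau^dp'}e.$$
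Also, since $\eta<\varepsilon$,
$$v^{1-\xi}P^{\xi}\le d\,r^{s-\xi+\xi\eta}\le d\,r^{s-\theta+\eta}\le\tau,$$
which says that $v/\tau\le(v/P)^\xi$. Together these give $A\le r^{-2\delta e}Z^\xi$. If the type is not rare, this forces $Z\ge1$. Hence
$$A^2/Z\le r^{-4\delta e}Z^{2\xi-1}\le r^{-4\delta e}. \tag{7}$$

*Polynomials.* Let $G_i$ be the indicator of the block $i$. The functions
$$\chi_J=\prod_{i\in J}\frac{G_i-p}{\sqrt{p(1-p)}},$$
indexed by families $J$ of blocks, form an orthonormal basis under $\mathbb P_0$. A polynomial of degree at most $r^\beta$ uses only those with $|J|\le r^\beta$.

Given $\Pi$, the indicators are independent. The mean of $G_i-p$ is $1-p$ if $i\in\Pi$, and 0 otherwise. Therefore
$$\mathbb E_1\chi_J=\Big(\frac{1-p}p\Big)^{|J|/2}\,\mathbb P_1(J\subseteq\Pi).$$
This vanishes for rare types. For the other types, conditioning increases the probability by a factor of at most 2. By (6), their squared expectations sum to at most $4D^eA^2/Z$ for each type. By (7),
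$$\sum_{1\le|J|\le r^\beta}(\mathbb E_1\chi_J)^2\le\sum_{e\ge1}4de\,D^er^{-4\delta e}=o(1).$$
Expanding $F$ in this basis and applying the Cauchy–Schwarz inequality proves (b). □

## 8 CONCLUSION

We have quantified what a larger output buys in hypergraph clustering. In polynomial time, a size multiplier $\Delta^\mu$ yields an approximation exponent arbitrarily close to $(1-\mu)^2/4$. Under the Hypergraph Dense vs Random conjecture, no smaller exponent is possible. The same algorithm gives bounds in terms of the rank and the running time.

Two questions remain. Our lower bounds require $k^2\le rK$, and we do not know whether Theorem 5.2 is optimal beyond that range. Also, the algorithm reads the whole hypergraph and enumerates its restrictions, so it is far slower than A-HyperCut. It would be useful to know whether a few query vertices from the target can replace this enumeration.
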